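# Lower Bounds for Imitation Learning by Coaching

Claude

*Autonomous unpublished manuscript*

## Abstract

Coaching modifies DAgger by replacing the oracle's action with a *hope action*, which weighs the task loss against the learner's own score through a parameter $\lambda$. We ask how much this can help. We study two actions, 0-1 task loss and linear policies. The oracle departs from a linear policy of margin $\gamma$ with probability at most $\eta\le1/4$ at each observation. Our lower bounds hold for every continuously differentiable, strictly convex classification loss, with unlimited data per round.

With dataset aggregation and $\gamma\le10^{-5}\eta^3$, we construct one environment that defeats all coaches whose $\lambda$ stays below a given bound, even coaches that know the environment. The error is at least $3/4$ for $\exp(\Omega(\eta^3/\gamma^2))$ rounds.

We then replace aggregation by gradient steps and let the coach mix $k$ values of $\lambda$ per round, chosen from past data only. For small $\gamma$ and $k\le\gamma^{-1/2}$, the optimal worst-case error is $\eta+\Theta(\min\{1,\eta(\gamma^{-1/k}-1)\})$. Thus one value per round, however it is annealed, matches DAgger up to a constant factor. To bring the error below $2\eta$, $\Theta(\log(1/\gamma))$ values are necessary and sufficient.

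## 1 Introduction

DAgger [1] learns a policy by repeatedly running it, asking an oracle to label the visited states, and retraining on all data collected so far. Its guarantee is weak when no available policy has small surrogate loss on the oracle's labels. For this situation He, Daumé and Eisner [2] proposed a coach, who sometimes demonstrates an action that the learner already prefers. A parameter $\lambda$ controls the coach's leniency and is decreased during training. Their bound replaces the surrogate loss on oracle actions by the surrogate loss on hope actions. It does not say how much smaller the latter can be made, and they leave open the question of when coaching is preferable to DAgger.

We study this question for an oracle that acts partly on information hidden from the learner. A linear policy with margin $\gamma$ has error at most $\eta$, but a convex surrogate can overreact to the oracle's occasional departures from that policy and reach error of order $\eta/\gamma$ [3]. The setting looks favorable to coaching. The harmful labels are those that contradict a confident learner, and these are exactly the labels that a coach replaces.

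We first show that dataset aggregation can cancel this advantage (Section 3). A coach judges a label when it is collected, while the learner keeps it forever. An environment can therefore supply labels that are harmless at first and harmful a little later. We then consider gradient steps, which use each label once (Section 4). Coaching can now remove nearly all of the excess error, but only if the coach is lenient at many scales within the same round.

Our main contributions are Theorem 1, an exponential lower bound on the number of rounds for coaching with aggregation, and Corollary 1, which determines up to constants what $k$ levels of leniency can achieve with gradient steps. Both concern two actions and linear policies, and both allow the surrogate loss to be chosen freely among continuously differentiable, strictly convex losses.

## 2 Background

Episodes have $T$ steps and the actions are $\pm1$. A state contains an observation $x$ with $\|x\|_2\le1$, the oracle's action $y$, and possibly other hidden variables. Action $\sigma$ has loss $\mathbf 1[\sigma\ne y]$. We write $\mathrm{err}(\pi)=J(\pi)/T$ for the expected loss per step on the policy's own trajectories. The oracle $\pi^*$ has error zero.

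A learner's policy is a vector $w$ in the Euclidean unit ball $\Pi$. It gives action $\sigma$ the score $\sigma\,w\cdot x/2$ and plays $\hat y=\mathrm{sign}(w\cdot x)$.

**Definition 1.** An *$(\eta,\gamma)$-environment* has a unit vector $\bar w$ such that every observation satisfies $|\bar w\cdot x|\ge\gamma$. Moreover, given $x$ and the episode so far, $y\ne\mathrm{sign}(\bar w\cdot x)$ with probability at most $\eta$.

This is Massart's noise condition [4], and it implies $\mathrm{err}(\bar w)\le\eta$. Throughout, $0<\eta\le1/4$. We call a point $x$ with $\bar w\cdot x\ge\gamma$ *clean* if $y=+1$ always, and *noisy* if $y=-1$ with probability $\eta$.

### 2.1 Coaching

The hope action of [2] maximizes $\lambda\cdot\text{score}-\text{loss}$. Breaking ties in the oracle's favor, it is

$$\tilde y=\begin{cases}y&\text{if }\lambda\,y\,w\cdot x\ge-1,\\ \hat y&\text{otherwise.}\end{cases}\tag{1}$$

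The surrogate loss on a labeled state is $f(\tilde y\,w\cdot x)$. We call $f:[-1,1]\to\mathbb R$ *admissible* if it is continuously differentiable and strictly convex with $f'(0)<0$. The analysis in [2] assumes more, namely a second derivative bounded away from zero. Rescalings of the logistic and exponential losses are admissible, as is the squared loss, but the hinge loss is not. Since $f$ and $\lambda$ can be rescaled, fixing the radius of $\Pi$ loses no generality.

**Algorithm 1** Coaching with two update rules

> Set $\pi_1=\pi^*$ and $w_1=0$. Use $\lambda=0$ in round 1.
>
> For $i=1,\dots,N$:
>
> 1. Run $\pi_i$ and label the visited states by (1), with $w=w_i$.
> 2. Let $\tilde\ell_i(w)$ be the mean of $f(\tilde y\,w\cdot x)$ over these states.
> 3. Let $\pi_{i+1}$ be the policy $w_{i+1}$ given by one of the following rules.
>    - *Aggregation:* $w_{i+1}\in\arg\min_{w\in\Pi}H_i(w)$, where $H_i=\sum_{l\le i}\tilde\ell_l$.
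>    - *Gradient step:* $w_{i+1}=\mathrm{Proj}_\Pi(w_i-\tau_i\nabla\tilde\ell_i(w_i))$, with step sizes $\tau_i>0$ fixed in advance.

Aggregation is the algorithm of [2], and setting $\lambda=0$ throughout gives DAgger. As in their analysis, each round has infinitely many trajectories unless we say otherwise. Our lower bounds apply to all of $\pi_2,\dots,\pi_N$, so selecting a policy by validation does not avoid them.

### 2.2 Forces

We call the negative gradient contributed by a point its *force*. For $z\ge0$ put

$$a(z)=-f'(z),\qquad b(z)=-f'(-z).$$

Then $a$ is strictly decreasing, $b$ is strictly increasing, and $a(0)=b(0)>0$.

Consider an observation with $u=|w\cdot x|$ on which the learner errs with probability $q$. Suppose $\lambda$ is drawn independently of the state, and let $p=\Pr(\lambda u\le1)$. The coach contradicts the learner with probability $pq$. The expected force at $w$ is therefore $c\,\hat y x$, where

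$$c=(1-pq)\,a(u)-pq\,b(u).\tag{2}$$

### 2.3 Reading the Round from the Policy

An environment does not know the training round, but it can react to the learner's actions. Fix clean points $\hat x_1,\dots,\hat x_{N-1}$, called *probes*. A policy has *index* $i$ if it plays $+1$ on $\hat x_m$ exactly when $m\ge i$. The oracle has index 1.

**Lemma 1.** *Let $T>B=\lceil\log_2N\rceil$. Let $P_1,\dots,P_N$ be finitely supported distributions of $(x,y)$ that obey Definition 1 with the same $\bar w$ as the probes. There is a finite $(\eta,\gamma)$-environment in which a policy of index $i$ first sees $B$ probes, determined by $i$, and then $T-B$ independent draws from $P_i$.*

*Proof.* The first $B$ steps perform binary search for the index, repeating the last probe if the search ends early. The result is stored in the hidden state. $\square$

## 3 Coaching with Dataset Aggregation

The first result allows the coach to choose $\lambda$ in any way it likes, subject only to an arbitrary finite upper bound.

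**Theorem 1.** *Let $f$ be admissible, $\gamma\le10^{-5}\eta^3$, $\lambda_{\max}<\infty$, and*
$$2\le N\le\exp(10^{-5}\eta^3/\gamma^2).$$
*There is a finite $(\eta,\gamma)$-environment of horizon $10\lceil\log_2N\rceil$ in which Algorithm 1 with aggregation satisfies*
$$\mathrm{err}(\pi_i)\ge3/4\qquad(2\le i\le N)$$
*for every choice of values $\lambda\in[0,\lambda_{\max}]$. These values may be random, may vary between states, and may depend on the environment.*

In this environment every hope action equals the oracle's action. The benchmark $\tilde\epsilon_N$ of [2, Theorem 4] therefore equals DAgger's benchmark $\epsilon_N$, although the learner is wrong on most steps and a linear policy has error at most $\eta$.

By (1), a coach acts only on mistakes whose score is bounded away from zero. We arrange for every mistake to occur at a nearly zero score. The difficulty is that such mistakes push the learner toward $\bar w$, so something must push back.

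For some losses the norm constraint suffices. For the others we collect noisy labels while their score is nearly zero, and later raise that score with clean data. The flipped labels, already in the dataset, then pull away from $\bar w$.

### 3.1 Theoretical Analysis

Scale $f$ so that $a(0)=b(0)=1$. Take $\bar w=e_0$, and write $w[j]$ for coordinate $j$ of $w$. Define

$$\alpha_1=(\tfrac12-\gamma)(1-\eta),\qquad \alpha_2=\tfrac\eta2-\gamma(2-3\eta),\qquad \varphi(z)=\alpha_1a(z)-\alpha_2b(z),$$

and put $\chi=\eta/8$ and $h_0=20\gamma/\eta$. We have $\frac13\le\alpha_1\le\frac12$, $\alpha_2\ge\frac\eta4$, and $\varphi(0)=(\frac12+\gamma)(1-2\eta)\in[\frac14,\frac12]$. The function $\varphi$ is continuous and strictly decreasing. Since $b\ge1$,

$$\varphi(z)\ge-\chi\quad\Longrightarrow\quad a(z)\ge\tfrac\eta4\,b(z)\ge\tfrac\eta4.\tag{3}$$

Below, $\iota>0$ is a small parameter chosen last.

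**Case 1: $\varphi(h_0)>-\chi$.** Let $\omega=(e_0+e_1)/\sqrt2$. A point of the plane is determined by the pair $(\omega\cdot x,\,e_0\cdot x)$. At every step, draw the clean point with pair $(h_0,\gamma)$ with probability $1/4$, and the clean point with pair $(-\iota,s)$ with probability $3/4$. Here

$$\mu=\frac{h_0a(h_0)-3\iota b(\iota)}4,\qquad s=\frac{4\mu/\sqrt2-\gamma a(h_0)}{3b(\iota)}.$$

As $\iota\to0$, $s$ tends to $a(h_0)(h_0/\sqrt2-\gamma)/3$. By (3), this limit lies in $[13\gamma/12,\,h_0)$. For small $\iota$ both points therefore obey Definition 1, and $\mu>0$.

With oracle labels, the mean force at $\omega$ has inner product $\mu$ with $\omega$ and $\mu/\sqrt2$ with $e_0$. It thus equals $\mu\omega$, so $\omega$ is the unique minimizer over the ball. If $\iota\lambda_{\max}<1$, no coach facing $\omega$ changes a label. Hence every learned policy is $\omega$, which has error $3/4$.

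**Case 2: $\varphi(h_0)\le-\chi$.** Choose $h\in(0,h_0]$ with $\varphi(h)=-\chi$, and let $\psi=b/a$ on $[0,h]$. A *bundle* of load $n\ge0$ and height $z\in[0,h]$ on coordinate $j\ge1$ consists of

- mass $n$ on the noisy point $(e_0+e_j)/2$;
- mass $(1-2\eta)n$ on the clean point $\gamma e_0-e_j/2$;
- mass $(1-\eta)n(\psi(z)-1)$ on the clean point $\gamma e_0+e_j/2$.

**Lemma 2.** *With oracle labels, a bundle exerts total force $n\varphi(z)e_0$ at any $w$ with $w[0]=0$ and $w[j]=2z$. Its mass is $(1-\eta)n(1+\psi(z))\le5n/\eta$. For $0\le z<z'\le h$,*
$$0\le\psi(z')-\psi(z)\le64\eta^{-2}\bigl(\varphi(z)-\varphi(z')\bigr).$$

*Proof.* Evaluate $a$ and $b$ at $z$. The three forces are the three points multiplied by
$$n[(1-\eta)a-\eta b],\qquad n(1-2\eta)b,\qquad n(1-\eta)(b-a),$$
respectively. Their $e_j$-components cancel, and their $e_0$-components sum to $n(\alpha_1a-\alpha_2b)$. The mass bound follows from $\psi\le4/\eta$, which is (3).

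Let $\Delta=\varphi(z)-\varphi(z')$. Monotonicity gives $a(z)-a(z')\le3\Delta$ and $b(z')-b(z)\le4\Delta/\eta$. Therefore
$$\psi(z')-\psi(z)=\frac{b(z')-b(z)+\psi(z)(a(z)-a(z'))}{a(z')}\le\frac4\eta\cdot\frac{16\Delta}\eta.\qquad\square$$

Adding load at height zero pushes toward $\bar w$, while raising a loaded bundle pushes away. The next lemma raises one bundle while loading a slightly larger one, so that the second effect dominates. Put $\theta=\eta^3/10400$.

**Lemma 3.** *There are $d\le3+16\eta^{-1}\ln N$ bundles, on coordinates $1,\dots,d$, with nondecreasing loads $n_j(t)$ and heights $z_j(t)$ for $t\in[1,N]$, such that:*

1. *$\sum_jn_j(t)\varphi(z_j(t))=-\theta t$.*
2. *The total mass is at most $1/10$ at $t=1$ and grows at rate at most $1/10$.*
3. *$z_j(t)=0$ whenever $n_j(t)<n_j(N)$.*
4. *Bundle 1 has constant positive load and constant height $h$.*

*Proof.* Let $\zeta=\chi/(2\varphi(0))\in[\eta/8,\eta/4]$ and $\nu=\eta^2\zeta/650$, so that $\nu\varphi(0)=\theta$. Put $t_j=(1+\zeta)^{j-2}$ for $j\ge2$, and let $d$ be least with $t_d\ge N$. The bound on $d$ follows from $\ln(1+\zeta)\ge\eta/16$.

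Bundle 1 has load $\nu/\zeta$ and height $h$. At time 1, bundle 2 has load $\nu$ and height zero, and the other bundles are empty with height zero. During $[t_j,t_{j+1}]$, only two bundles change:

- Bundle $j$ keeps load $\nu t_j$ and rises from height zero to $h$, in such a way that $\varphi(z_j(t))$ decreases linearly.
- Bundle $j+1$ stays at height zero while its load increases linearly from zero to $\nu t_{j+1}$.

Properties 3 and 4 are immediate. The sum in property 1 starts at $-\nu\chi/\zeta+\nu\varphi(0)=-\theta$. Its slope is
$$\frac{\nu}{\zeta}\bigl[(1+\zeta)\varphi(0)-(\varphi(0)+\chi)\bigr]=-\theta.$$

By Lemma 2, loading adds mass at rate at most $3\nu/\zeta$, and raising adds mass at rate at most $64\nu/(\eta^2\zeta)$. The initial mass is at most $5\nu/(\eta\zeta)+2\nu$. Both the total rate and the initial mass are at most $65\nu/(\eta^2\zeta)=1/10$. $\square$

We now finish the proof of Theorem 1. Apply Lemma 1 with $T=10B$ and probes

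$$\hat x_m=\gamma e_0+\frac{\iota\gamma(m+\frac12)}{2h}\,e_1.$$

Regard the data for index $i$ as having total mass one. The probes take mass $1/10$. The rest, which defines $P_i$ after normalization, consists of:

- the bundles at time 1 if $i=1$, or their increase between times $i-1$ and $i$ if $i>1$;
- for $i=1$ only, mass $\iota$ on each of the clean points $\gamma e_0\pm e_j/2$, $1\le j\le d$;
- all remaining mass $m_i$ on a clean *decoy* $s_ie_0$, with $s_i$ to be chosen.

For small $\iota$ we have $m_i\ge3/4$. Let $m_i^\circ\ge4/5$ be the limit of $m_i$ as $\iota\to0$. Define $s_i^\circ$ by $m_i^\circ s_i^\circ+\gamma/10=\theta$. Since $\theta>9\gamma$, we have $s_i^\circ\in(\gamma,1)$.

*The minimizers.* For now, let $H_i$ be the loss on the data for indices $1,\dots,i$ with oracle labels. We show by induction that we can choose $s_i\to s_i^\circ$ so that the minimizer of $H_i$ satisfies

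$$w_{i+1}[0]=-\iota(i+1),\qquad w_{i+1}[j]\to2z_j(i)\quad(1\le j\le d)\tag{4}$$

as $\iota\to0$.

Fix coordinate 0 as in (4). Each data point involves at most one other coordinate. Thus $H_i$ splits into strictly convex functions of the individual $w[j]$, plus decoy terms that do not involve them. Minimize each function over $[-1,1]$.

If $n_j(i)=0$, only the symmetric pair of mass $\iota$ involves coordinate $j$, so the minimizer is zero. If $n_j(i)>0$, the function converges uniformly to the loss of the bundle at $w[0]=0$. That limit is strictly convex and is stationary at $2z_j(i)$ by Lemma 2. In both cases the minimizer tends to $2z_j(i)$.

At the resulting point, Lemmas 2 and 3 show that the total force along $e_0$, as a function of $s_i=s$, converges uniformly on $[\gamma,1]$ to

$$-\theta i+\frac{i\gamma}{10}+\sum_{l<i}m_l^\circ s_l^\circ+m_i^\circ s=m_i^\circ(s-s_i^\circ).$$

The intermediate value theorem gives a zero $s_i\to s_i^\circ$. With this choice the whole gradient vanishes. The point is interior to $\Pi$, because its limiting squared norm is at most

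$$4h_0^2d\le\frac{1600\gamma^2}{\eta^2}\left(3+\frac{16\ln N}{\eta}\right)<\frac12.$$

The data span all coordinates, so this point is the unique minimizer. This proves (4).

*The run.* For $i\ge2$,
$$w_i\cdot\hat x_m=\iota\gamma\left[(m+\tfrac12)\frac{w_i[1]}{2h}-i\right],\qquad w_i[1]\to2h.$$
So for small $\iota$, the policy $w_i$ has index $i$ and receives the intended data. Under $w_i$, the scores of these points behave as follows.

- The probes and the decoy have scores tending to zero.
- The first two points of a bundle receive mass only if its load increases. Then $z_j(i-1)=0$ by property 3, so their scores also tend to zero.
- The third point is clean, and its score tends to $z_j(i-1)\ge0$.

There are finitely many points and rounds. For small enough $\iota$, every state visited in every round $i\ge2$ therefore satisfies $\lambda_{\max}\,y\,w_i\cdot x>-1$. By (1) and induction on the round, every coach supplies the oracle's labels and produces the iterates (4). Finally, $w_i[0]<0$, so $w_i$ misclassifies the decoy, which has mass at least $3/4$. $\square$

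## 4 Coaching with Several Levels

A gradient step never reevaluates an old label, which removes the mechanism of Case 2. We now determine how much coaching can gain with this update.

A *$k$-level schedule* specifies, for each round $i\ge2$, a distribution on $[0,\infty)$ with at most $k$ atoms. Each trajectory receives an independent draw of $\lambda$ from it. The distribution may be any deterministic function of $i$ and the data from earlier rounds, and its atoms may change between rounds. The schedules of [2] have $k=1$.

**Theorem 2.** *Let $\varepsilon\in[\eta,1/2]$ and $R=\dfrac{\varepsilon(1-\eta)}{\eta(1-\varepsilon)}$, and suppose that*
$$\gamma\,(1+R+\dots+R^k)<1/23.\tag{5}$$
*For each admissible $f$ there is $C=C(f,\eta,\gamma,\varepsilon,k)$ with the following property. For either update rule, every $k$-level schedule, every $N\ge2$ and every $T\ge C\log N$, some finite $(\eta,\gamma)$-environment with horizon $T$ and two-dimensional observations has $\mathrm{err}(\pi_i)\ge\varepsilon$ for all $2\le i\le N$.*

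**Theorem 3.** *Suppose that $\varepsilon=\eta(8/\gamma)^{1/k}\le1/2$. There are an admissible loss and a fixed $k$-level schedule such that gradient steps of size $2/\sqrt{N-1}$ achieve, in every $(\eta,\gamma)$-environment,*
$$\frac1{N-1}\sum_{i=2}^N\mathrm{err}(\pi_i)\le\varepsilon+\frac8{\gamma\sqrt{N-1}}.$$
*With only one sampled trajectory per round, the same bound holds in expectation.*

For gradient steps, let $E_k$ be the infimum, over admissible losses, $k$-level schedules, step sizes and $N$, of the worst-case value of $\min_{2\le i\le N}\mathrm{err}(\pi_i)$ over $(\eta,\gamma)$-environments.

**Corollary 1.** *If $\gamma$ is below an absolute constant and $1\le k\le\gamma^{-1/2}$, then, with absolute implied constants,*
$$E_k=\eta+\Theta\bigl(\min\{1,\ \eta(\gamma^{-1/k}-1)\}\bigr).$$

For $k=1$, the schedule in Theorem 3 is $\lambda=0$. So no one-level schedule improves on DAgger's worst case by more than a constant factor. Two levels replace $1/\gamma$ by $1/\sqrt\gamma$. Taking $\varepsilon=2\eta$ in Theorem 2, where $R\le3$, shows that error below $2\eta$ needs $\Omega(\log(1/\gamma))$ levels. Theorem 3 shows that $O(\log(1/\gamma))$ levels suffice.

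### 4.1 The Lower Bound

We first show that, against any $k$ levels, some distribution with large error exerts a purely radial force. We then use Lemma 1 to present such a distribution in every round.

Take $\bar w=(e_1+e_2)/\sqrt2$ and $G=\max|f'|$. A *configuration* $\Theta$ consists of a radius $\rho\in[0,1]$, thresholds $r_1,\dots,r_k\in[0,\infty]$, and probabilities on these thresholds.

Given unit vectors $\omega$ and $\omega'$, label a state by drawing a threshold $r$. Show $y$ if $|\omega\cdot x|\le r$, and show $\mathrm{sign}(\omega\cdot x)$ otherwise. Evaluate the force at $\rho\omega'$. A $k$-level coach facing $w=\rho\omega\ne0$ labels in this way, with $r=1/(\rho\lambda)$.

**Lemma 4.** *Under (5), there is $\xi>0$, depending only on $f,\eta,\gamma,\varepsilon,k$, such that every configuration has a number $\mu\in(0,G]$ with the following property. Let $\omega,\omega'$ be unit vectors within $\xi$ of $e_1$, and let $\|g-\mu e_1\|\le\xi$. Then some finitely supported distribution obeying Definition 1 has mean force $g$ and gives $\omega$ error at least $\varepsilon+\xi$.*

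*Proof.* First fix $\Theta$ and take $\omega=\omega'=e_1$. Put $\delta=\sqrt2\gamma$, which is less than $1/32$ by (5). Consider points $x=(u,t)$ with $0<u\le1/4$, $|t|\le3/4$, and $u$ different from every threshold. We allow two kinds, where $q=\Pr(y=-1)$ is the learner's error:

- $u+t\ge\delta$, with $q\in\{0,\eta\}$;
- $u+t\le-\delta$, with $q=1$.

Both kinds obey Definition 1. Their force is $cx$ as in (2), with $a,b$ evaluated at $\rho u$ and $p=\Pr(r\ge u)$.

Let $\mathcal K\subset\mathbb R^3$ be the convex hull of the vectors $(cx,q)$. It has nonempty interior, because the vectors with $q=0$ affinely span a plane and there is a vector with $q=1$. We claim that this interior contains a point $(\mu,0,e)$ with $\mu>0$ and $e>\varepsilon$.

*Separation.* Suppose not. The separating hyperplane theorem gives $(\alpha,\beta,\kappa)\ne0$, with $\alpha,\kappa\ge0$, such that every allowed point satisfies

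$$\kappa(q-\varepsilon)\le c\,(\beta t-\alpha u).\tag{6}$$

Suppose that $\beta\le0$, and let $u\to0$. The choice $q=1$, $t=-\delta-u$ gives $\kappa(1-\varepsilon)\le a(0)|\beta|\delta$. The choice $q=0$, $t=3/4$ gives $\frac34a(0)|\beta|\le\kappa\varepsilon$. Together these force $\kappa=\beta=0$. Then $\alpha>0$, and (6) fails for $q=0$ and small $u$. So $\beta>0$, and we scale to $\beta=1$.

Use the variable $U=(1+\alpha)u$, restricted to $(0,1/4]$. Define
$$W=\frac{pb}{1-p\eta},\qquad \vartheta=1-\frac1R,\qquad S=\frac{2\kappa(\varepsilon-\eta)}{1-\eta}=2\kappa\varepsilon\vartheta.$$
Apply (6) with $(q,t)$ equal to $(0,\delta-u)$, $(\eta,\frac12+\alpha u)$ and $(1,-\delta-u)$. This gives, respectively,

$$a\,(U-\delta)\le\kappa\varepsilon,\qquad a\ge\eta W-S,\qquad \bigl(pb-(1-p)a\bigr)(U+\delta)\ge\kappa(1-\varepsilon).\tag{7}$$

If $\kappa=0$, the first two inequalities force $a=0$ at all allowed $U\in(\delta,1/4]$. This is impossible, since $a(\rho u)$ is strictly decreasing for $\rho>0$ and is positive for $\rho=0$. Thus $\kappa>0$.

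The second inequality in (7) implies $pb-(1-p)a\le(1-\eta)W+S$. Using $\varepsilon\le1-\varepsilon$, we obtain

$$\frac{\kappa(1-\varepsilon)}{1-\eta}\left[\frac1{U+\delta}-2\vartheta\right]\le W\le\frac{\kappa\varepsilon}{\eta}\left[\frac1{U-\delta}+2\vartheta\right].\tag{8}$$

The lower bound holds throughout the range, and the upper bound holds for $U>\delta$.

*Counting levels.* The lower bound in (8) is positive, so $p>0$ throughout the range. At least one threshold therefore lies at or beyond $U=1/4$. The others divide the range at points $0=U_0<\dots<U_m=1/4$, with $m\le k$.

On each piece, $p$ is constant and $W$ is nondecreasing. If $U_{j+1}>\delta$, apply the lower bound in (8) near $U_j$ and the upper bound near $U_{j+1}$. Since $2\vartheta(R+1)\le4(R-1)$, the result is

$$\frac1{U_j+\delta}+4\le R\left[\frac1{U_{j+1}-\delta}+4\right].$$

Let $\Gamma(s)=s/(1+4s)$, which is increasing and 1-Lipschitz on $[0,\infty)$. The last inequality says that $\Gamma(U_{j+1}-\delta)\le R\,\Gamma(U_j+\delta)$. Hence $g_j=\Gamma(U_j+\delta)$ satisfies
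$$g_{j+1}\le Rg_j+2\delta.$$
This also holds when $U_{j+1}\le\delta$, because then $g_{j+1}\le2\delta$. Since $g_0\le\delta$,
$$\tfrac18=\Gamma(\tfrac14)\le g_m\le2\sqrt2\,\gamma\,(1+R+\dots+R^k).$$
This contradicts (5) and proves the claim.

*Uniformity.* The point $(\mu,0,e)$ is interior to the convex hull of finitely many of the vectors $(cx,q)$. Each of these varies continuously under small changes in $(\Theta,\omega,\omega')$, because its $u$ is positive and is not a threshold. After a sufficiently small change, the hull still contains a fixed ball around $(\mu,0,e)$. This proves the lemma on a neighborhood of $\Theta$. The space of configurations is compact, so finitely many neighborhoods give a common $\xi$. $\square$

*Proof of Theorem 2.* For a small $\Delta>0$, define directions and probes by
$$\omega_i=(\cos i\Delta,\,-\sin i\Delta),\qquad \hat x_m=\bigl(\sin(m+\tfrac12)\Delta,\ \cos(m+\tfrac12)\Delta\bigr).$$
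Then $\omega_i\cdot\hat x_m=\sin\bigl((m+\frac12-i)\Delta\bigr)$, so $\omega_i$ has index $i$. We choose $P_1,P_2,\dots$ in order, so that $w_{i+1}$ is a positive multiple of $\omega_{i+1}$. Earlier rounds never visit $P_i$, so the schedule for round $i$ is determined before we choose it. In round 1 all thresholds are infinite.

For gradient steps, apply Lemma 4 with $\rho=\|w_i\|$ and $\omega=\omega'=\omega_i$. We want the mean force of round $i$ to be
$$F_i=\mu\omega_{i+1}+\frac{\rho}{\tau_i}(\omega_{i+1}-\omega_i).$$
This gives $w_i+\tau_iF_i=(\rho+\tau_i\mu)\omega_{i+1}$, as required.

For aggregation, we maintain $-\nabla H_{i-1}(\omega_i)=\mu_{i-1}\omega_i$ with $0\le\mu_{i-1}\le NG$, starting from $H_0=0$ and $\mu_0=0$. Apply Lemma 4 with $\rho=1$, $\omega=\omega_i$ and $\omega'=\omega_{i+1}$. We want
$$F_i=\mu\omega_{i+1}+\mu_{i-1}(\omega_{i+1}-\omega_i)+\nabla H_{i-1}(\omega_{i+1})-\nabla H_{i-1}(\omega_i).$$
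Then $-\nabla H_i(\omega_{i+1})=(\mu_{i-1}+\mu)\omega_{i+1}$, so $\omega_{i+1}$ is the unique minimizer over $\Pi$.

In both cases $F_i-\mu e_1\to0$ as $\Delta\to0$, uniformly over schedules, data and $i\le N$. For aggregation this follows from the uniform continuity of $f'$. Fix $\Delta$ so that this difference has norm at most $\xi/2$ and $\omega_1,\dots,\omega_{N+1}$ are within $\xi$ of $e_1$.

The probes occupy a fraction $\beta=B/T$ of the steps. Their mean force $F'$ is already determined and has norm at most $G$. Thus $P_i$ must supply the force
$$g=\frac{F_i-\beta F'}{1-\beta}.$$
If $\beta$ is below a constant depending only on $\xi$ and $G$, then $\|g-\mu e_1\|\le\xi$ and $(1-\beta)(\varepsilon+\xi)\ge\varepsilon$. This holds for $T\ge C\log N$. Lemma 4 now provides $P_i$ and the error bound, and Lemma 1 assembles the environment. $\square$

### 4.2 A Matching Coach

*Proof of Theorem 3.* Put $R=(8/\gamma)^{1/k}$, $\kappa=\gamma/4$ and $h=2\varepsilon\kappa$, so that $\varepsilon=\eta R$. Use the loss

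$$f(z)=\max\{0,-z\}-\frac h2\ln\left(1+\frac{|z|}h\right).$$

It satisfies $f''(z)=h/(2(|z|+h)^2)>0$, $a(u)=\varepsilon\kappa/(u+h)$ and $b=1-a$. The coach draws

$$\lambda=\frac1{\kappa R^j-h}\ \text{ with probability }R^{1-j}-R^{-j}\quad(1\le j<k),$$

and draws $\lambda=0$ with probability $R^{1-k}$.

Fix $w\in\Pi$ and an observation. Write $u=|w\cdot x|$, $D=u+h$ and $v=\hat y\,\bar w\cdot x$. Since $D\le2=\kappa R^k$, there is a least $j\in\{1,\dots,k\}$ with $D\le\kappa R^j$, and $p=R^{1-j}$. The number $Y=pD/\kappa$ thus satisfies $Y\le R$ always, and $Y\ge1$ when $D>\kappa$. Equation (2) becomes
$$c=a-pq=\frac\kappa D(\varepsilon-Yq).$$
We claim that

$$c\,\hat yx\cdot(\bar w-w)=c\,(v-u)\ge\kappa(q-\varepsilon).\tag{9}$$

*If the learner agrees with $\bar w$,* then $v\ge\gamma$ and $q\le\eta$, so $c\ge0$. When $D\le\kappa$, we have $v\ge u$, and the left side of (9) is nonnegative while the right side is not positive. When $D>\kappa$,
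$$c(v-u)\ge-cD=\kappa(Yq-\varepsilon)\ge\kappa(q-\varepsilon).$$

*If the learner disagrees with $\bar w$,* then $v\le-\gamma$ and $q\ge3/4$. When $D\le\kappa$, we have $p=1$ and $-c\ge1/4$, so $c(v-u)\ge\gamma/4=\kappa$. When $D>\kappa$, we have $c\le0$ and $u-v\ge u+\gamma\ge D$. Again $c(v-u)\ge\kappa(Yq-\varepsilon)\ge\kappa(q-\varepsilon)$. This proves (9).

Average (9) over the states visited by $\pi_i$. Forces have norm at most one, so the usual projected gradient calculation [5] gives
$$\|w_{i+1}-\bar w\|^2\le\|w_i-\bar w\|^2-2\tau\kappa\bigl(\mathrm{err}(\pi_i)-\varepsilon\bigr)+\tau^2.$$
Sum over $2\le i\le N$, and use $\|w_2-\bar w\|\le2$ and $\tau=2/\sqrt{N-1}$. With one trajectory per round, the same inequality holds in conditional expectation. $\square$

Inequality (9) also shows that, for this loss and coach, any policy that minimizes the loss on its own coached data has error at most $\varepsilon$. A bad fixed point therefore could not prove Theorem 1. The environment has to keep the learner moving.

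*Proof of Corollary 1.* Let $x=\ln(1/\gamma)/k$. For $\gamma\le1/8$,
$$(8/\gamma)^{1/k}\le\min\{e^{2x},\,8e^x\},$$
so $(8/\gamma)^{1/k}-1=O(e^x-1)$. Theorem 3 gives the upper bound when its hypothesis holds. Otherwise $\eta(e^x-1)=\Omega(1)$, and $E_k\le1$ suffices.

For the lower bound, put $R_0=(24(k+1)\gamma)^{-1/k}$. Always $R_0\ge e^x/48$. For small $\gamma$ and $k\le\gamma^{-1/2}$, also $R_0\ge e^{x/3}$. Hence $R_0-1=\Omega(e^x-1)$.

Choose the largest $\varepsilon\le1/2$ whose ratio $R$ in Theorem 2 is at most $R_0$. Condition (5) holds. Either $\varepsilon=1/2$, or
$$\varepsilon-\eta=\eta(1-\varepsilon)(R_0-1)\ge\eta(R_0-1)/2.$$
Both alternatives give the stated bound. $\square$

## 5 Related Work

The closest lower bounds concern a single convex minimization. Long and Servedio [6] showed that random label noise defeats convex potential boosters. Diakonikolas, Gouleakis and Tzamos [3] showed that under Massart noise a convex surrogate can have error of order $\min\{1,\eta/\gamma\}$ despite a margin. Case 1 of our first proof is a small example in this tradition. Those results do not cover hope actions, which change the objective in response to the learner, and Theorem 3 shows that their conclusion can fail once such relabeling is allowed. To our knowledge, neither the obstruction from aggregation nor the trade-off in the number of levels was known.

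Error arbitrarily close to $\eta$ is already achievable by other algorithms [3, 7]. The most relevant ones divide a leaky ReLU gradient by approximately $|w\cdot x|+\gamma$, in the online setting [8] and the batch setting [9, 10]. Our coach borrows this inverse-margin idea, and (9) adapts the separating hyperplane inequality of [9]. Theorem 3 realizes the weights using only hope actions and one fixed loss, and it quantifies the cost of using $k$ levels. Its purpose is to show that Theorem 2 is tight.

Hope actions came to imitation learning from machine translation [11]. They also resemble training on a model's own predictions, for which positive results under label noise appear in [12, 13]. Recent work on noisy experts [14, 15] bounds the number of episodes needed to learn from a finite policy class, with freedom to design the learner. Our lower bounds concern the coaching update and persist with unlimited data.

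## 6 Conclusion and Future Work

For two actions, linear policies and a Massart oracle, we have identified two limits on coaching. Under aggregation, when the margin is small relative to $\eta^3$, stored labels can defeat every bounded coach for exponentially many rounds. Under gradient steps, the worst-case benefit is governed by the number of leniency levels used within a round. Annealing a single level gains at most a constant factor, while logarithmically many levels reduce the error to $O(\eta)$.

We do not know whether the bound on the number of rounds in Theorem 1 can be removed. Theorem 2 does not cover a coach that selects $\lambda$ after inspecting the current round's states, and such a coach may do better with gradient steps. Nonsmooth losses, additive regularizers and larger action sets are also outside our results.
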